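# A Three-Term Information Decomposition and Exponentially Convergent Jump-Reliability Bounds for Noisy Nanopore Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the mutual information of noisy duplication channels, which model the signal of a nanopore DNA sequencer. For geometric durations of mean $\mu$ and Gaussian noise, McBain and Viterbo showed that $m$ symbols of a Markov source convey $m\mu(I_{\rm ISI}-R_{\rm seg})+o(m)$ bits. Here $I_{\rm ISI}$ is the rate of an auxiliary inter-symbol interference (ISI) channel and $R_{\rm seg}$ is a segmentation penalty. We show that the remainder equals $\frac12\log m+\kappa+o(1)$ for a constant $\kappa$. We also show that their jump-reliability bound is the first of a strictly improving sequence whose error at order $n$ is $e^{-\Theta(n)}$, and we give bounds from the other side that converge exponentially. The main step is to prove that two posterior alignments meet exponentially fast, however strong the noise.

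The results hold for every fixed stationary, irreducible, aperiodic Markov source with finitely many, and at least two, states. Durations and noise may depend on the state. We require duration laws with exponential tails and a common support containing two consecutive integers, and sample densities that are positive, continuous and linearly independent.

## I. Introduction

Nanopore sequencers are a leading candidate for reading data stored in synthetic DNA. The device samples a current while a strand moves through a pore. Each sample depends on several neighbouring bases, and each group of bases stays in the pore for a random number of samples. The reader therefore sees a noisy sequence of segments whose boundaries are hidden. The noisy nanopore channel [2] models this signal. A coding theorem for Markov sources was proved in [3], and capacity bounds were given in [4].

The closest earlier work is that of McBain and Viterbo [1]. For geometric durations and Gaussian noise, they proved that an ergodic Markov source has information rate

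$$I_T(S;Y)=\mu(I_{\rm ISI}-R_{\rm seg}).\tag{1}$$

They obtain $R_{\rm seg}$ from a subadditive limit of a global soft dynamic time warping (Soft-DTW) cost, without a rate of convergence. They also bound $R_{\rm seg}$ from above by a two-segment quantity, which gives their *jump-reliability bound*, and they suggest that longer windows might improve it. This leaves open how accurate (1) is at finite length, and how quickly longer windows recover $R_{\rm seg}$. Their model also excludes non-geometric and state-dependent durations.

General methods give only partial answers. Revealing the end of a block of $m$ symbols costs $O(\log m)$ bits [5], [6], which yields polynomial convergence. Window bounds for finite hidden Markov models converge exponentially under suitable conditions [7], [8]. Those results do not cover $R_{\rm seg}$, because its hidden variable is a position in the input and is unbounded.

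The posterior alignment is a planted directed polymer. In one dimension and with an independent environment, physics arguments indicate that such a polymer localises at every signal strength [9], [10]. The environment here is built from only two sequences and is strongly dependent. Jeong and Pernice [11] treated an environment of this kind to prove that uniform codes have positive rate on the deletion channel.

The main contribution of this paper is to sharpen (1) to

$$I(S^m;Y^{T_m})=m\mu(I_{\rm ISI}-R_{\rm seg})+\tfrac12\log m+\kappa+o(1).\tag{2}$$

All results concern a fixed irreducible aperiodic Markov source and a channel satisfying conditions (C1) and (C2) of Section II. These conditions cover the model of [1] for every $\mu>1$ and every noise level $\sigma>0$. The specific contributions are as follows.

- We prove that two alignments drawn from the posterior avoid each other over $m$ symbols with probability at most $Ce^{-cm}$ (Theorem 1).
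- We prove (2), allowing state-dependent, non-geometric durations and state-dependent noise. The logarithmic term comes entirely from the ISI part, while the segmentation part is affine in $m$ up to an exponentially small error (Theorem 4).
- We show that the order-$n$ jump-reliability bound has error $e^{-\Theta(n)}$, and we give exponentially convergent bounds in the opposite direction (Theorem 5).
- For additive Gaussian noise, we deduce that $R_{\rm seg}$ is infinitely differentiable in $\sigma$ (Corollary 2).

The constants depend on the source and the channel, and we do not evaluate them.

Several tools are borrowed. Comparing signs of block sums is an idea from trace reconstruction [12]. It is used in [11] together with a union bound over coarse alignments. The symmetry between the true alignment and a posterior sample is the Nishimori identity [13], and exchanging two samples up to a point of agreement is a disagreement argument as in [14]. The chain-rule split behind (1) and the suggestion of longer windows are from [1].

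Section II defines the channel. Section III proves that posterior alignments coalesce, and Section IV determines the entropy of a distant segment boundary. Section V gives the decomposition, and Section VI derives the bounds.

### A. Notation

We write $x_i^j=(x_i,\dots,x_j)$, $x^m=x_1^m$ and $\mathbf x=x_1^\infty$. Observing a sequence of random length includes observing its length. The logarithm $\log$ has base 2, and $h_b$ is the binary entropy function. The positive constants $c,C$ may change from line to line and do not depend on any length that tends to infinity. We often use the fact that a positive integer variable of mean $\nu$ has entropy at most $\log(e\nu)$.

## II. Noisy Duplication Channels

The source $(S_\ell)_{\ell\ge0}$ is a stationary, irreducible, aperiodic Markov chain on a finite set $\Omega$ with $|\Omega|\ge2$. Its transition matrix is $Q$ and its stationary law is $q_0$.

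**Definition 1 (Noisy duplication channel).** Given the source, the symbols $S_1,S_2,\dots$ produce independent segments. Segment $\ell$ has a duration $K_\ell$ with law $p_{S_\ell}$ and consists of $K_\ell$ independent real samples with density $g_{S_\ell}$. The output $\mathbf Y$ is the concatenation of the segments. We assume throughout:

- **(C1)** The laws $p_s$ have a finite exponential moment and a common support $\Lambda\subseteq\{1,2,\dots\}$, which contains two consecutive integers $k_0$ and $k_0+1$.
- **(C2)** The densities $g_s$ are positive, continuous and linearly independent.

Let $T_m=K_1+\dots+K_m$ and $V_\ell=(S_\ell,K_\ell)$, and let $Z_t$ be the state that produced $Y_t$. Let $\mu_s$ be the mean of $p_s$, and put $\mu=\mathbb EK_1$ and $\mu_*=\max_s\mu_s$. Then $\operatorname{Var}(T_m)=O(m)$ and $H(T_m)\le\log(e\mu m)$. The information rate is $I_T(S;Y)=\lim_m I(S^m;Y^{T_m})/m$.

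The channel *regenerates* at each boundary. Given $S_\ell$, the later states, durations and samples are independent of everything up to segment $\ell$. They are distributed as for the channel started from $S_0=S_\ell$.

**Remark 1.** The model of [1] has geometric durations and $g_s=\mathrm{Normal}(f(s),\sigma^2)$ for an injective level mapping $f$. We call it the *geometric Gaussian channel*. It satisfies (C1) and (C2) when $\mu>1$ and $\sigma>0$. Distinct normal densities are linearly independent, so the variance may also depend on $s$.

## III. Coalescence of Posterior Alignments

We first construct a test that recognises whether a stretch of samples came from a given block of states.

**Lemma 1 (Block test).** There is $c_0>0$ with the following property. For every sufficiently large integer $r$, with $L=r^3$, there is a measurable map $y\mapsto\mathcal L(y)\subseteq\Omega^L$ on finite real sequences such that, for all $s$ and $y$,

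$$\mathbb P\big(S^L\in\mathcal L(Y^{T_L})\mid S_0=s\big)>0.99,\qquad \mathbb P\big(S^L\in\mathcal L(y)\mid S_0=s\big)\le e^{-c_0r}.\tag{3}$$

*Proof.* Fix $s^*\in\Omega$ and put $a(s)=\mathbf 1[s=s^*]-q_0(s^*)$. By linear independence, there is a bounded measurable $\varphi$ with $\mu_s\int\varphi g_s=a(s)$ for all $s$. Let $\zeta_\ell$ be the sum of $\varphi$ over the samples of segment $\ell$. Its conditional mean given the source is $a(S_\ell)$, and $|\zeta_\ell|\le CK_\ell$.

Split $\{1,\dots,L\}$ into $r$ consecutive groups of $r^2$ indices. Let $U_i$ and $W_i$ be the sums of $a(S_\ell)$ and $\zeta_\ell$ over group $i$. Cutting at the visits to $s^*$ gives i.i.d. cycles whose sums have mean zero and finite variance. Hence, from every initial state, $(U_1,W_1-U_1)/r$ converges in law to a centred normal pair $(G,G')$.

The two coordinates are independent, because $\zeta_\ell-a(S_\ell)$ has conditional mean zero given the source. Moreover $\operatorname{Var}G>0$, because aperiodicity and $|\Omega|\ge2$ make the return time to $s^*$ non-constant. We can therefore fix $\eta>0$ with

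$$\mathbb P(|G|+G'>\eta)>\tfrac12+3\eta.\tag{4}$$

For a sequence $y$ of length $|y|$, put

$$\tau_i=\min\{\lfloor\mu ir^2\rfloor,|y|\},\qquad \widehat W_i(y)=\sum_{\tau_{i-1}<t\le\tau_i}\varphi(y_t).$$

Let $\mathcal L(y)$ consist of the state sequences for which $U_i\widehat W_i(y)>0$ for at least $(\frac12+\eta)r$ values of $i$. For fixed $y$ and large $r$, each of these inequalities has conditional probability at most $\frac12+\frac\eta2$ given the earlier groups. The Azuma–Hoeffding inequality gives the second bound in (3).

For the first bound, it suffices to show that the probability tends to one under the stationary law. By (4) and the Azuma–Hoeffding inequality, with probability tending to one, $\operatorname{sgn}(U_i)W_i>\eta r$ for at least $(\frac12+2\eta)r$ values of $i$.

Take $y=Y^{T_L}$ and $w=\lceil r^{7/4}\rceil$. Chebyshev's inequality gives $|\tau_i-T_{ir^2}|\le w$ with probability $1-O(r^{-1/2})$, uniformly in $i$. On this event, the sum of $\varphi(Y_t)$ between these two times consists of at most $w$ consecutive terms $\zeta_\ell$ adjacent to index $ir^2$, and part of one segment. The largest such sum is $O(\sqrt w)=o(r)$ in probability, by Kolmogorov's maximal inequality for the cycles and the tail bound in (C1). Stationarity makes this uniform in $i$. Therefore

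$$\max_i\mathbb P\big(|\widehat W_i(Y^{T_L})-W_i|>\eta r\big)\to0.$$

By Markov's inequality, with probability tending to one at most $\eta r$ indices have such an error. At least $(\frac12+\eta)r$ indices then satisfy $U_i\widehat W_i>0$. ∎

Fix $m\ge2$. Let the observation $D$ be either $(\mathbf S,Y^{T_m})$ or $(\mathbf S,Y^t)$ for a deterministic $t$, and let $|D|$ be its number of samples. Given $D$, the probability that $T^m=t^m$ is proportional to

$$\chi(t_m)\prod_{\ell=1}^m\Big[p_{S_\ell}(t_\ell-t_{\ell-1})\prod_{t_{\ell-1}<i\le\min\{t_\ell,|D|\}}g_{S_\ell}(Y_i)\Big],\tag{5}$$

where $t_0=0$ and the function $\chi$ depends only on $D$.

A *replica* $K'^m$ is drawn from the conditional law of $K^m$ given $D$, conditionally independently of everything else. Its boundaries are $T'_\ell$. The triples $(D,K^m,K'^m)$ and $(D,K'^m,K^m)$ have the same law. We say that the two alignments *meet* if $T_\ell=T'_\ell$ for some $1\le\ell<m$.

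**Theorem 1 (Exponential coalescence).** For both kinds of observation, uniformly in $t$,

$$\mathbb P\big(\max\{T_m,T'_m\}\le|D|\text{ and the alignments do not meet}\big)\le Ce^{-cm}.$$

The proof uses the block test to show that the replica is often close to the true alignment. Each close approach then gives a fixed chance of meeting.

*Proof.* All events involving the replica are intersected with $\{\max\{T_m,T'_m\}\le|D|\}$.

*Step 1: typical alignments.* Fix $L=r^3$ so large that (3) holds and

$$4e^2\mu_*^2L^2e^{-c_0r/5}\le\tfrac12.\tag{6}$$

Put $B=\lceil100\mu_*L\rceil$. Divide the input into *blocks* of $L$ symbols. For a given alignment, a block is *good* if it is assigned a sequence $y$ of at most $B$ samples and its states lie in $\mathcal L(y)$. For the true alignment, a block is bad with conditional probability less than $0.02$ given the earlier blocks.

Group the blocks into *frames* of $10u$ blocks. The first $u$ and the last $u$ blocks of a frame form its two *margins*. A frame is *good* if both of the following hold:

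- Each margin contains at least $B$ durations equal to $k_0$ and at least $B$ equal to $k_0+1$.
- The frame is assigned at most $B'$ samples, all of modulus at most $B'$.

Choose $u$, and then $B'$, so that a frame is bad for the true alignment with conditional probability less than $0.02$ given the earlier frames.

We use the first $N=\lfloor m/(10uL)\rfloor$ frames, which contain $n=10uN$ blocks. An alignment is *typical* if it has at most $n/20$ bad blocks and at most $N/20$ bad frames, and the product of the $n$ block lengths, counted in samples, is at most $(e\mu_*L)^n$. The Azuma–Hoeffding and Markov inequalities show that the true alignment is atypical with probability at most $Ce^{-cm}$. By symmetry, the same holds for the replica.

*Step 2: the replica cannot stay far away.* Call block $j$ *early* if $T'_{jL}\le T_{(j-1)L}$, and *late* if $T_{jL}\le T'_{(j-1)L}$. For deterministic integers $0=t_0<t_1<\dots<t_n$, define

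$$F_j=\Big\{t_j\le T_{(j-1)L},\quad S_{(j-1)L+1}^{jL}\in\mathcal L\big(Y_{t_{j-1}+1}^{t_j}\big)\Big\}.$$

Let $\mathcal F_j$ be generated by $S_0$ and the true states, durations and samples of the first $j$ blocks. Then $F_j\in\mathcal F_j$. When $t_j\le T_{(j-1)L}$, the tested samples are determined by $\mathcal F_{j-1}$. Hence (3) gives $\mathbb P(F_j\mid\mathcal F_{j-1})\le e^{-c_0r}$. At least $n/5$ of the events $F_j$ therefore occur with probability at most $2^ne^{-c_0rn/5}$.

The number of sequences $(t_j)$ whose increments have product at most $(e\mu_*L)^n$ is at most

$$(e\mu_*L)^{2n}\Big(\sum_{k\ge1}k^{-2}\Big)^n\le(2e^2\mu_*^2L^2)^n.$$

Suppose that the replica is typical and that at least $n/4$ blocks are early. Then at least $n/5$ events $F_j$ occur for the sequence $t_j=T'_{jL}$. By a union bound and (6), this has probability at most $2^{-n}$. Exchanging the two alignments gives the corresponding bound for late blocks.

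Thus, outside an event of probability $Ce^{-cm}$, both alignments are typical and at least $n/2$ blocks are neither early nor late.

*Step 3: close alignments meet.* In this situation at least $2n/5$ blocks are neither early nor late and are good for both alignments. Each such block $j$ satisfies $|T_{jL}-T'_{jL}|\le B$. The margins contain $n/5$ blocks, so at least $n/5=2uN$ of these blocks lie outside the margins. They occupy at least $N/4$ frames, of which at least $N/5$ are good for the replica.

Consider one of these frames and such a block $j$ in it. Changing at most $B$ replica durations in the left margin between $k_0$ and $k_0+1$ moves $T'_{jL}$ onto $T_{jL}$. The opposite changes in the right margin restore the total length of the frame.

Call a frame *repairable* if both of the following hold:

- The replica assigns it at most $B'$ samples, all observed and of modulus at most $B'$.
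- Some duration vector in $\Lambda^{10uL}$ with the same total would make the alignments meet strictly inside the frame.

We have found at least $N/5$ repairable frames. Repairability is determined by $D$, $K^m$ and the replica boundaries at the ends of frames. Condition on these variables. By (5), the replica durations in different frames are then independent.

In a repairable frame the number of admissible duration vectors is bounded. Their weights in (5) are bounded above and away from zero, by (C1) and (C2). Each therefore has conditional probability at least some constant $\delta>0$. If at least $N/5$ frames are repairable, the conditional probability of not meeting is at most $(1-\delta)^{N/5}$. ∎

The next lemma converts coalescence into an entropy bound. Put $\omega(x)=x\log(e^2\mu/x^2)$, which is increasing on $[0,1]$.

**Lemma 2 (Exchange inequality).** If the alignments fail to meet with probability $x$, then $I(K_1;T_{m-1}\mid D)\le\omega(x)$.

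*Proof.* If the alignments meet, exchange their durations up to the first meeting index. Otherwise leave them unchanged. This map is an involution and preserves the product of the two weights (5). It therefore preserves the conditional law of the pair given $D$.

Let $\widetilde K^m$ be the first alignment after the exchange. Then $\widetilde T_{m-1}=T_{m-1}$, and $x'=\mathbb P(\widetilde K_1\ne K'_1)\le x$. Hence

$$\begin{aligned}H(K_1\mid D)=H(K'_1\mid D,T_{m-1})&\le H(\widetilde K_1\mid D,\widetilde T_{m-1})+H(K'_1\mid\widetilde K_1)\\&=H(K_1\mid D,T_{m-1})+H(K'_1\mid\widetilde K_1).\end{aligned}$$

Given $\widetilde K_1\ne K'_1$, the mean of $K'_1$ is at most $\mu/x'$. The last entropy is thus at most $h_b(x')+x'\log(e\mu/x')\le\omega(x)$. ∎

## IV. Boundary Entropies

This section compares the uncertainty in the boundary $T_m$ with and without knowledge of the input.

### A. Known Input

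Define

$$h=H(K_1\mid\mathbf S,\mathbf Y),\qquad h_m=H(K_1\mid S^m,Y^{T_m}),\qquad\Delta_m=H(T_m\mid\mathbf S,\mathbf Y).$$

**Theorem 2 (Bounded boundary entropy).** For $m\ge1$,

$$H(K^m\mid S^m,Y^{T_m})=\sum_{j=1}^mh_j=mh-\Delta_m.\tag{7}$$

Moreover $h_m\to h$, and for $m\ge2$ and $t\ge1$,

$$e^{-Cm}\le h_m-h_{m-1}\le Ce^{-cm},\tag{8}$$

$$0\le H(K_1\mid S^t,Y^t)-h\le Ce^{-ct}.\tag{9}$$

Consequently $\Delta_m=\Delta_\infty+O(e^{-cm})$ for a constant $\Delta_\infty\in(0,\infty)$.

*Proof.* Given the states and $K^{\ell-1}$, the first $\ell-1$ segments can be discarded. By stationarity,

$$H(K_\ell\mid K^{\ell-1},S^m,Y^{T_m})=h_{m-\ell+1},\qquad H(K_\ell\mid K^{\ell-1},\mathbf S,\mathbf Y)=h.$$

Regeneration also gives $H(K^m\mid\mathbf S,\mathbf Y,T_m)=H(K^m\mid S^m,Y^{T_m})$. The chain rule now gives (7).

For $D=(\mathbf S,Y^{T_m})$, regeneration gives $h_m-h_{m-1}=I(K_1;T_{m-1}\mid D)$. Theorem 1 and Lemma 2 prove the upper bound in (8).

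For the lower bound, let $k_1<k_2$ be the two smallest elements of $\Lambda$. With probability at least $e^{-Cm}$, we have $T_m=(m-1)k_1+k_2$ and all observed samples lie in $[-1,1]$. There are then exactly $m$ admissible alignments, each of posterior probability at least $e^{-Cm}$. The events $\{K_1=k_2\}$ and $\{T_{m-1}=(m-1)k_1\}$ are disjoint, and each contains one of these alignments. Pinsker's inequality gives the lower bound, after enlarging $C$.

The sequence $h_m$ is increasing. Since $\Delta_m\le\log(e\mu m)$, its averages tend to $h$ by (7). Thus $h_m\to h$, and (8) gives $h-h_m\le Ce^{-cm}$. The last assertion follows from $\Delta_m=\sum_{j\le m}(h-h_j)$.

For (9), take $D=(\mathbf S,Y^t)$. Then $H(K_1\mid S^t,Y^t)=H(K_1\mid D)\ge h$. For large $t$ let $m=\lfloor t/(2\mu_*)\rfloor$. A Chernoff bound gives $x=\mathbb P(T_m>t)\le Ce^{-ct}$. The alignments fail to meet with probability at most $Ce^{-cm}+2x$, so Lemma 2 gives $I(K_1;T_{m-1}\mid D)\le Ce^{-ct}$.

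On $\{T_{m-1}\le t\}$, the law of $K_1$ given $(D,T_{m-1})$ is its law given $(S^{m-1},Y^{T_{m-1}})$. The complementary event contributes at most $\omega(x)$ to the conditional entropy. Hence $H(K_1\mid D,T_{m-1})\le h_{m-1}+\omega(x)\le h+\omega(x)$, which proves (9). ∎

### B. Unknown Input

Let $\Theta_m=(T_m,S_m)$, and define

$$\gamma=H(V_1\mid S_0,\mathbf Y),\qquad\Gamma_m=H(\Theta_m\mid S_0,\mathbf Y),\qquad\Phi_m=H(S_0,S_m\mid Y^{T_m}).$$

We also write $\iota_m=-\log\mathbb P(\Theta_m=\theta\mid S_0,\mathbf Y)|_{\theta=\Theta_m}$, so that $\mathbb E\iota_m=\Gamma_m$.

**Theorem 3 (Logarithmic boundary entropy).** For $m\ge1$,

$$H(V^m\mid S_0,S_m,Y^{T_m})=m\gamma-\Gamma_m.\tag{10}$$

The sequences $\Gamma_m-\frac12\log m$ and $\Phi_m$ converge to finite limits $\Gamma_*$ and $\Phi_\infty$.

*Proof. Step 1: monotonicity.* The chain rule and regeneration give $H(V^m\mid S_0,\mathbf Y)=m\gamma$. Conditioning further on $\Theta_m$ makes the samples after $T_m$ irrelevant, which gives (10). In the same way,

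$$\Gamma_m=I(V^m;\Theta_m\mid S_0,\mathbf Y)=\sum_{j=1}^m\alpha_j,\qquad\alpha_j=I(V_1;\Theta_j\mid S_0,\mathbf Y).$$

Given $(S_0,\mathbf Y)$, the sequence $(\Theta_j)$ is a Markov chain, so $\alpha_j$ is nonincreasing. Thus $\Gamma_m$ is nondecreasing and $\alpha_m\le\Gamma_m/m\to0$.

*Step 2: the limit of $\Gamma_m-\frac12\log m$.* Put $\xi_m=\iota_m-\frac12\log T_m$. Lemma A1 in the appendix shows that

$$\lambda_t=\mathbb E\sum_{m\ge1}\xi_m\mathbf 1[T_m=t]\tag{11}$$

converges to a finite limit $\lambda$. For $N=\lfloor\mu n\rfloor$ we have $\sum_{t\le N}\lambda_t=\sum_{m\le N}\mathbb E[\xi_m\mathbf 1[T_m\le N]]$. We now replace the indicator by $\mathbf 1[m\le n]$.

At most $|\Omega|2^{x/2}$ values of $\Theta_m$ have $T_m\le2^{x/2}$. Together with Markov's inequality, this gives

$$\mathbb P(\iota_m>x)\le(\mu m+|\Omega|)2^{-x/2}.\tag{12}$$

Hence $\mathbb E\xi_m^2=O(\log^2n)$ for $m\le N$. By Chebyshev's inequality, the two indicators differ with probability at most $\min\{1,Cn/(m-n)^2\}$. By the Cauchy–Schwarz inequality, the replacement changes the sum by $O(\sqrt n\log^2n)$.

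Since $1\le T_m/m\to\mu$ in $L^1$, we have $\mathbb E\log T_m=\log(\mu m)+o(1)$. It follows that the Cesàro averages of $d_m=\Gamma_m-\frac12\log m$ converge to $\Gamma_*=\mu\lambda+\frac12\log\mu$.

Fix $b>1$. The average of $d_j$ over $m<j\le bm$ also tends to $\Gamma_*$, and monotonicity gives $d_j\ge d_m-\frac12\log b$ in this range. Hence $\limsup d_m\le\Gamma_*+\frac12\log b$. Averaging over $m/b<j\le m$ gives $\liminf d_m\ge\Gamma_*-\frac12\log b$. Letting $b\downarrow1$ proves $d_m\to\Gamma_*$.

*Step 3: the limit of $\Phi_m$.* Write $\Phi_m=H(S_m\mid S_0,Y^{T_m})+H(S_0\mid Y^{T_m})$. Conditioning the first term on $V_1$ gives its value at $m-1$. That term is therefore nondecreasing and bounded, so it converges. The second term satisfies

$$H(S_0\mid\mathbf Y,\Theta_m)\le H(S_0\mid Y^{T_m})\le H(S_0\mid Y^m).$$

The right side tends to $H(S_0\mid\mathbf Y)$. It remains to prove that $I(S_0;\Theta_m\mid\mathbf Y)\to0$.

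Fix $k$ such that all entries of $Q^k$ are positive. Let $W=(S_0,Y^{T_k})$, $\mathbf Y^+=Y_{T_k+1}^\infty$ and $\Theta_m^+=(T_{k+m}-T_k,S_{k+m})$. The chain rule of Step 1 gives

$$I(S_k;\Theta_m^+\mid W,\mathbf Y^+)\le I(V^k;\Theta_{k+m}\mid S_0,\mathbf Y)\le k\alpha_m\to0.\tag{13}$$

Given $\mathbf Y^+$, the channel from $S_k$ to $\Theta_m^+$ does not depend on $W$. By (C1) and (C2), $\mathbb P(S_k=s\mid W)>0$ for all $s$. Bayes' rule then gives $\rho(W)>0$ such that

$$\mathbb P(S_k=s\mid W,\mathbf Y^+)\ge\rho(W)\,\mathbb P(S_k=s\mid\mathbf Y^+)\quad\text{for all }s.$$

Let $J_m$ be the mutual information between $S_k$ and $\Theta_m^+$ under their conditional law given the realised $\mathbf Y^+$. Mutual information is nonnegative and concave in the input law, so the left side of (13) is at least $\mathbb E[\rho(W)J_m]$. Thus $J_m\to0$ in probability. Since $J_m\le\log|\Omega|$, we obtain $I(S_0;\Theta_m\mid\mathbf Y)=\mathbb EJ_m\to0$. ∎

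## V. Three-Term Information Decomposition

We can now state the main theorem.

**Theorem 4.** For every source and channel of Section II, the following limits exist and have the stated values:

$$I_{\rm ISI}:=\lim_{t\to\infty}\frac{I(Z^t;Y^t)}t=\frac1\mu I(V_1;\mathbf Y\mid S_0),$$

$$R_{\rm seg}:=\lim_{m\to\infty}\frac{I(K^m;Y^{T_m}\mid S^m)}{m\mu}=\frac1\mu I(K_1;\mathbf Y\mid\mathbf S).$$

With $\kappa_1=H(S_0)+\Gamma_*-\Phi_\infty$,

$$I(Z^{T_m};Y^{T_m})=m\mu I_{\rm ISI}+\tfrac12\log m+\kappa_1+o(1),\tag{14}$$

$$I(K^m;Y^{T_m}\mid S^m)=m\mu R_{\rm seg}+\Delta_\infty+O(e^{-cm}).\tag{15}$$

Consequently, with $\kappa=\kappa_1-\Delta_\infty$,

$$I(S^m;Y^{T_m})=m\mu(I_{\rm ISI}-R_{\rm seg})+\tfrac12\log m+\kappa+o(1).\tag{16}$$

For the geometric Gaussian channel, $I_{\rm ISI}$ and $R_{\rm seg}$ are the two rates in [1, Theorem 4]. That theorem is recovered by dividing (16) by $m$ and letting $m\to\infty$.

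The logarithmic term has a simple interpretation. A reader who sees only the samples is left with about $\frac12\log m$ bits of uncertainty about where symbol $m$ ends. A reader who also knows the input is left with a bounded amount. The coefficient $\frac12$ is the same for all sources and channels considered here.

### A. Proof of Theorem 4

The output $Y^{T_m}$ depends on $(S_0,V^m)$ only through $Z^{T_m}$, which is a function of $V^m$. By (10),

$$\begin{aligned}I(Z^{T_m};Y^{T_m})&=H(S_0,V^m)-H(S_0,V^m\mid Y^{T_m})\\&=H(S_0)+mH(V_1\mid S_0)-\Phi_m-(m\gamma-\Gamma_m)\\&=mI(V_1;\mathbf Y\mid S_0)+H(S_0)+\Gamma_m-\Phi_m.\end{aligned}\tag{17}$$

To identify the leading coefficient, take $m=\lfloor t/\mu\rfloor$. We have $I(Z^t;Y^t)=I(\mathbf V;Y^t)$ and $I(Z^{T_m};Y^{T_m})=I(\mathbf V;Y^{T_m})$. Both are at most $I(\mathbf V;T_m,Y^{\max\{t,T_m\}})$. Each falls short of it by at most

$$H(T_m)+\mathbb E|T_m-t|\log|\Omega|=O(\sqrt t),$$

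because the additional samples depend on $\mathbf V$ only through their states. Together with (17) and Theorem 3, this proves the formula for $I_{\rm ISI}$ and (14).

Next, (7) gives

$$I(K^m;Y^{T_m}\mid S^m)=m\big(H(K_1\mid S_1)-h\big)+\Delta_m.$$

Since $H(K_1\mid S_1)-h=I(K_1;\mathbf Y\mid\mathbf S)$, Theorem 2 proves the formula for $R_{\rm seg}$ and (15).

Finally, as in [1], the chain rule gives $I(S^m;Y^{T_m})=I(Z^{T_m};Y^{T_m})-I(K^m;Y^{T_m}\mid S^m)$. Subtracting (15) from (14) proves (16). ∎

## VI. Information Rate Bounds via Decomposition

### A. Jump-Reliability Bounds of Every Order

For $n\ge1$, define

$$\overline R_n=\frac1\mu I(K_1;Y^{T_{n+1}}\mid S^{n+1}),\qquad\underline R_n=\frac1\mu I(K_1;Y^n\mid S^n).$$

The first quantity uses $n+1$ segments and reveals where they end. The second uses $n$ samples and reveals no boundary. The quantity $\overline R_1$ is the penalty in the jump-reliability bound of [1].

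**Theorem 5 (Two-sided bounds).** For every source and channel of Section II and every $n\ge1$,

$$\mu(I_{\rm ISI}-\overline R_n)<I_T(S;Y)\le\mu(I_{\rm ISI}-\underline R_n).$$

The sequence $\overline R_n$ is strictly decreasing, $\underline R_n$ is nondecreasing, and

$$e^{-Cn}\le\overline R_n-R_{\rm seg}\le Ce^{-cn},\qquad0\le R_{\rm seg}-\underline R_n\le Ce^{-cn}.$$

*Proof.* By Theorem 4,

$$\mu(\overline R_n-R_{\rm seg})=h-h_{n+1}=\sum_{m\ge n+2}(h_m-h_{m-1}),$$

$$\mu(R_{\rm seg}-\underline R_n)=H(K_1\mid\mathbf S,Y^n)-h.$$

The second expression is nonincreasing in $n$. The remaining claims follow from (8), (9) and (16). ∎

Thus no $\overline R_n$ equals $R_{\rm seg}$, and the order needed for accuracy $\varepsilon$ is $\Theta(\log(1/\varepsilon))$. The finite-window difference $\overline R_n-\underline R_n$ bounds the error without knowledge of $c$ or $C$.

**Remark 2.** For the geometric Gaussian channel, every fixed-order lower bound becomes negative as $\sigma\to\infty$. Indeed, $I_{\rm ISI}\to0$ while $\mu\overline R_n\ge I(K_1;T_{n+1})>0$.

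At each fixed noise level, however, some order gives a positive bound. Data processing applied to (3) gives $I(S^L;Y^{T_L})\ge cL^{1/3}$ for large cubes $L$, so (16) forces $I_T(S;Y)>0$. This positivity is the analogue of the deletion-channel result in [11].

### B. Soft Alignment Rates

Write $x^k$ for the sequence obtained by repeating each $x_\ell$ exactly $k_\ell$ times, and let $X=(f(S_1),\dots,f(S_m))$. For the geometric Gaussian channel, the Soft-DTW cost and soft alignment rate of [1] are

$$\Psi_m=-2\sigma^2\ln\sum_ke^{-\|Y^{T_m}-X^k\|^2/(2\sigma^2)},\qquad\overline\psi=\lim_{m\to\infty}\frac{\mathbb E\Psi_m}{m\mu\sigma^2}.$$

The sum runs over vectors of $m$ positive durations with total $T_m$.

**Corollary 1 (Bias of Soft-DTW).** For the geometric Gaussian channel with $\mu>1$ and $\sigma>0$,

$$\mathbb E\Psi_m=m\mu\sigma^2\overline\psi+\sigma^2\ln(4)\Delta_\infty+O(e^{-cm}),$$

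$$\overline R_n=h_b\Big(\frac1\mu\Big)-\frac1{\ln4}\Big(1-\frac{\mathbb E\Psi_{n+1}-\mathbb E\Psi_n}{\mu\sigma^2}\Big).$$

*Proof.* Duration vectors with the same total are equally likely a priori. As in [1, Lemma 3], Bayes' rule gives

$$\sigma^2\ln(4)\,H(K^m\mid S^m,Y^{T_m})=m\mu\sigma^2-\mathbb E\Psi_m.$$

Apply Theorem 2 and $H(K_1)=\mu h_b(1/\mu)$. ∎

The normalised Soft-DTW cost therefore has bias of exact order $1/m$, whereas its increments have exponentially small bias.

This also gives an efficient estimator for the same channel. The entropy $h_{n+1}$ is the mean of the negative log-posterior of $K_1$. One backward dynamic-programming pass computes this variable in expected time $O(n^2)$, and the argument for (12) bounds its variance uniformly in $n$. Averaging independent windows estimates $R_{\rm seg}$ with root-mean-square error $\varepsilon$ in $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ expected arithmetic operations.

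**Corollary 2 (Smoothness in the noise level).** Fix the source and duration laws satisfying (C1), and let $g_s=\mathrm{Normal}(f(s),\sigma^2)$ with $f$ injective. Then $R_{\rm seg}$ is infinitely differentiable in $\sigma\in(0,\infty)$.

*Proof.* Fix $\sigma_0$, and keep the test and the numbers $L,B,u,B'$ chosen for it in Theorem 1. The second bound in (3) does not involve $\sigma$. The probabilities of bad blocks and frames are continuous in $\sigma$, and $\delta$ is locally bounded below. The upper bound in (8) is therefore uniform on a compact interval around $\sigma_0$.

Put $\beta=1/\sigma$. Let $\nu$ be the standardised noise vector of length $T_m$, and let $d_k=X^k-X^{K^m}$. Then

$$H(K^m\mid S^m,Y^{T_m})=\mathbb E\log\sum_k\frac{\mathbb P(k\mid S^m)}{\mathbb P(K^m\mid S^m)}\,e^{\beta\langle\nu,d_k\rangle-\beta^2\|d_k\|^2/2}.$$

On the interval, the $j$th derivative in $\beta$ of this logarithm is bounded by $C_j(T_m+\|\nu\|_1)^j$, whose mean is $O(m^j)$. By (7), the function $u_m=h_m-h_{m-1}$ satisfies $\|u_m^{(j)}\|_\infty\le C_jm^j$. The Landau–Kolmogorov inequality on an interval gives

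$$\|u_m^{(j)}\|_\infty\le C_j\Big(\|u_m\|_\infty+\|u_m\|_\infty^{1/2}\|u_m^{(2j)}\|_\infty^{1/2}\Big),$$

which is summable in $m$. Hence $h=\sum_{m\ge2}u_m$ is infinitely differentiable, and so is $R_{\rm seg}=(H(K_1\mid S_1)-h)/\mu$. ∎

## VII. Conclusion

For a fixed irreducible aperiodic Markov source and under (C1) and (C2), this paper extended the decomposition of [1] to an expansion of the mutual information with vanishing error. The segmentation penalty is determined to exponential accuracy by finite windows, and for Gaussian noise it has no phase transition of finite order in the noise level. These results rest on the exponential coalescence of posterior alignments.

The proof does not give a numerically useful coalescence exponent. Finding its dependence on the jump distances of a pore model remains open.

## Appendix A: Segment-Count Entropy Lemma

We use three known facts about integer-valued variables. For such a variable $X$, put $\vartheta(X)=\sum_i\min\{\mathbb P(X=i),\mathbb P(X=i+1)\}$. Let $\Sigma_k=X_1+\dots+X_k$ have independent integer-valued terms, and put $q_k=\sum_{j\le k}\vartheta(X_j)$.

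- **(F1)** $H(X)\le\frac12\log\big(2\pi e(\operatorname{Var}X+\frac1{12})\big)$ [15].
- **(F2)** $\max_i\mathbb P(\Sigma_k=i)\le C/\sqrt{1+q_k}$. This follows from the Kolmogorov–Rogozin inequality [16], since $\vartheta(X)\le1-\max_i\mathbb P(X=i)$.
- **(F3)** Suppose that $b_k\to\infty$, $b_k^2=O(q_k)$ and $(\Sigma_k-a_k)/b_k$ is asymptotically standard normal. Then $b_k\mathbb P(\Sigma_k=i)-\phi((i-a_k)/b_k)\to0$ uniformly in $i$, where $\phi$ is the standard normal density [17].

Under the hypotheses of (F3), eventually $b_k\mathbb P(\Sigma_k=i)\le1$ for all $i$. Fatou's lemma then gives

$$\liminf_k\big(H(\Sigma_k)-\log b_k\big)\ge\tfrac12\log(2\pi e).\tag{18}$$

**Lemma A1.** The sequence $\lambda_t$ in (11) converges to a finite limit.

*Proof.* Let $A_t$ be the number of samples of the current segment that remain after sample $t$. Put $\Xi_t=(Z_t,A_t)$, with $\Xi_0=(S_0,0)$, and let $M_t=\sum_{i=1}^t\mathbf 1[A_i=0]$ count the completed segments.

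The process $\Xi$ is an irreducible Markov chain on a countable set. It is aperiodic, because $Q$ is primitive and every large integer is a sum of terms $k_0$ and $k_0+1$. Its return times have an exponential moment. It is therefore geometrically ergodic, and its stationary version mixes exponentially fast [18, Ch. 15–16].

The stationary law $\varpi$ satisfies $\varpi(s,0)=q_0(s)/\mu$. Our channel is thus the stationary version conditioned on the event $A_0=0$, which has probability $1/\mu$.

Let $\mathsf H_t$ be the random entropy of the conditional law of $M_t$ given $(\Xi_0,\Xi_t,\mathbf Y)$. Let $P_{t,s}=\mathbb P(\Xi_t=(s,0)\mid\Xi_0,\mathbf Y)$. Since $\Theta_m=(t,s)$ exactly when $\Xi_t=(s,0)$ and $M_t=m$,

$$\lambda_t=\mathbb E\Big[-\sum_sP_{t,s}\log P_{t,s}\Big]+\mathbb E\Big[\mathbf 1[A_t=0]\big(\mathsf H_t-\tfrac12\log t\big)\Big].\tag{19}$$

*The first term.* Let $F_t(x)$ be its value when $\Xi_0=x$. These functions are nonnegative and uniformly bounded. Conditioning additionally on $\Xi_{t-n}$ and applying Jensen's inequality gives

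$$F_t(x)\ge\mathbb E[F_n(\Xi_{t-n})\mid\Xi_0=x].$$

Hence the stationary mean of $F_t$ increases to a limit $F_\infty$, and $\liminf_tF_t(x)\ge F_\infty$ for every $x$. Applying Fatou's lemma to the states other than $x$ gives $\limsup_tF_t(x)\le F_\infty$. The first term in (19) therefore converges to $F_\infty$.

*The second term.* We work under the stationary law. Let

$$v_n=\mathbb E\operatorname{Var}(M_n\mid\Xi_0,\Xi_n,\mathbf Y).$$

Conditioning on an intermediate state makes the counts before and after it independent, so $v_{n+n'}\ge v_n+v_{n'}$. Exponential mixing gives $v_n\le\operatorname{Var}M_n\le Cn$. Thus $v_n/n\to v=\sup_nv_n/n<\infty$.

Fix a large $n$. Since $k_0+1$ segments of length $k_0$ have the same total as $k_0$ segments of length $k_0+1$, the $n$ samples can be covered by two consecutive numbers of segments. Primitivity of $Q$ makes both numbers possible when $\Xi_0=\Xi_n=(s^*,0)$. By (C2), both remain possible given $\mathbf Y$. The conditional law of $M_n$ therefore has $\mathbb E\vartheta=\bar\vartheta>0$. In particular $v_n>0$ and $v>0$.

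We claim that

$$\mathsf H_t-\tfrac12\log(2\pi evt)\to0\quad\text{in }L^1.\tag{20}$$

By (F1) and Jensen's inequality, the mean of the left side has upper limit at most zero. It suffices to prove that its negative part tends to zero in mean.

Let $k=\lfloor t/n\rfloor$. Let $\mathsf H'_k$ be the random entropy of $M_{kn}$ given $\mathbf Y$ and $\Xi_0,\Xi_n,\dots,\Xi_{kn}$. Conditioning cannot increase entropy, and adding an independent variable cannot decrease it. Therefore

$$\mathsf H_t\ge\mathbb E[\mathsf H'_k\mid\Xi_0,\Xi_t,\mathbf Y].\tag{21}$$

Under the finer conditioning, $M_{kn}$ is a sum of $k$ independent variables bounded by $n$. The law of the $j$th depends only on $\Xi_{(j-1)n}$, $\Xi_{jn}$ and $Y_{(j-1)n+1}^{jn}$. By the ergodic theorem, almost surely the variance of the sum is asymptotic to $kv_n$ and $q_k\sim k\bar\vartheta$. Lindeberg's theorem, (F3) and (18) give

$$\big(\mathsf H'_k-\tfrac12\log(2\pi ekv_n)\big)^-\to0\quad\text{almost surely}.$$

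By (F2), this negative part is bounded by a constant on $\{q_k\ge k\bar\vartheta/2\}$. It is always $O(\log k)$. The complementary event has probability $O(1/k)$, by exponential mixing and Chebyshev's inequality. The convergence thus holds in mean. With (21) and Jensen's inequality,

$$\limsup_t\mathbb E\big(\mathsf H_t-\tfrac12\log(2\pi evt)\big)^-\le\tfrac12\log\frac{nv}{v_n}.$$

Letting $n\to\infty$ proves (20).

Convergence in $L^1$ is preserved by conditioning on $A_0=0$. Since $\mathbb P(A_t=0)\to1/\mu$, equation (19) gives $\lambda_t\to F_\infty+\frac1{2\mu}\log(2\pi ev)$. ∎
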